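# The Sharp Dimension Dependence of Unit-Step BFGS on the Low SNR Population Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In the low signal-to-noise ratio (SNR) regime, the population loss of a generalized linear model with polynomial link has the form $\|A\theta-b\|^q$ with $q\ge4$, and its Hessian vanishes at the solution. Jin, Ren, Ho and Mokhtari showed that unit-step BFGS, started from the exact inverse Hessian, minimizes this loss at a linear rate independent of the dimension $d$. We determine the worst case for other initial matrices. If the initial matrix does not underestimate the curvature, we prove that the method converges globally and linearly without a line search. The worst-case contraction factor $\rho$ satisfies $\rho^{(q-2)d}\to4-2\sqrt3$ as $d\to\infty$, so accuracy $\epsilon$ costs about $1.603\,(q-2)\,d\log(1/\epsilon)$ iterations. The lower bound comes from exactly self-similar runs, which we construct in every dimension. We also show that no dimension-free linear bound holds on any neighborhood of the exact inverse Hessian, however small. Finally, if the initial curvature is underestimated, the iterates can diverge, already in the plane.

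## 1 Introduction

Singular statistical models lead to losses that are flat at their minimizers. A basic example is the generalized linear model (GLM) with polynomial link and vanishing signal. Up to constants, its population loss is an instance of
$$f(\theta)=\|A\theta-b\|^q,\qquad \theta\in\mathbb R^d,\quad q\ge4. \tag{1}$$
Gradient descent with a fixed step converges sublinearly on (1). Newton's method converges linearly, but solves a linear system at every step.

Jin, Ren, Ho and Mokhtari (2022) proved that unit-step BFGS nearly matches Newton's method on (1). Its error ratios tend to the root $r_*\in(0,1)$ of $r^{q-1}+r^{q-2}=1$, whatever the dimension and the conditioning of $A$. Their proof takes $H_0=\nabla^2f(\theta_0)^{-1}$ as the initial inverse Hessian approximation. With this choice all iterates lie on one line, and BFGS reduces to the scalar secant method.

In practice, BFGS is usually started from a multiple of the identity, and the iterates then leave the line. The curvature of (1) shrinks in all $d$ directions at once, while each update has rank two. This suggests the following question.

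> *Does the dimension-free rate belong to BFGS or to the exact initialization, and what is the worst-case rate without that initialization?*

**Contributions.** We show that the dimension-free rate is due to the initialization, and we find the rate that replaces it. Throughout, $\beta_*=4-2\sqrt3\approx0.536$.

- **Global linear convergence.** If the initial matrix does not underestimate the curvature, the residual decreases monotonically, and linearly with factor $\beta_*^{1/((q-2)(d+3))}$. No line search or matrix inversion is needed. Conditioning affects the iteration count only through an additive logarithmic term.
- **A matching lower bound.** For every $d\ge2$ we construct a run in which each step is the same orthogonal map followed by the same contraction. Its factor $r$ satisfies $r^{(q-2)d}\to\beta_*$. Hence the dependence on $d$ and the constant $\beta_*$ are both sharp.
- **Sensitivity to the initial matrix.** A linear bound that is uniform near the exact inverse Hessian must have factor at least $1-\mathcal O(1/d)$. Without a restriction on $H_0$, the method can diverge geometrically.

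**Outline.** Section 2 recalls BFGS and the relevant literature. Section 3 describes the loss and our assumptions. Section 4 gives the sharp rate, and Section 5 treats sensitivity to $H_0$. The proofs are in the Appendix.

## 2 BFGS algorithm

Write $s_k=\theta_{k+1}-\theta_k$ and $u_k=\nabla f(\theta_{k+1})-\nabla f(\theta_k)$. Unit-step BFGS is the iteration
$$\theta_{k+1}=\theta_k-H_k\nabla f(\theta_k),\qquad
H_{k+1}=\Big(I-\frac{s_ku_k^\top}{s_k^\top u_k}\Big)H_k\Big(I-\frac{u_ks_k^\top}{s_k^\top u_k}\Big)+\frac{s_ks_k^\top}{s_k^\top u_k}. \tag{2}$$
It stops if it reaches the minimizer.

With a Wolfe line search, BFGS converges on smooth convex functions with bounded level sets (Powell, 1976). Using the potential of Byrd and Nocedal (1989), Ding et al. (2026) obtained an $\mathcal O(1/k)$ rate in this setting. They also obtained a linear rate under the Polyak–Łojasiewicz inequality, which (1) violates.

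For unit steps, Powell (1986) studied how slowly a poor initial matrix is corrected on planar quadratics. Rodomanov and Nesterov (2021) proved explicit rates under strong convexity. We borrow from them the idea of keeping the Hessian approximation above the true curvature and charging slow steps to its determinant. At singular roots, secant-type linear rates are known for Broyden's method (Decker and Kelley, 1985) and for the scalar secant method (Díez, 2003).

Self-similar BFGS runs have appeared before. Lewis and Overton (2013) analyzed a planar spiral for the Euclidean norm with exact line search, and observed numerically that the rate deteriorates with the dimension. Dai (2013), Mascarenhas (2014), Xie (2026) and Chen (2026) design objectives around such runs to show failure or slow convergence. Here the objective is given in advance, and the run must be found in every dimension. To our knowledge, no earlier work determines the rate of (2) on (1) once the iterates leave a line.

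## 3 The population loss in the low SNR regime

Consider the GLM $Y=(X^\top\theta^*)^p+\text{noise}$, with $X\sim\mathcal N(0,\Sigma)$ and $p\ge2$. When $\theta^*=0$, the population least-squares loss equals $(2p-1)!!\,\|\Sigma^{1/2}\theta\|^{2p}$ plus a constant. As in Jin et al. (2022), we study the more general problem (1), and we allow any real $q\ge4$.

**Assumption 1.** $A^\top A\succ0$, $b=A\hat\theta$ for some $\hat\theta$, and $\theta_0\ne\hat\theta$.

Define the relative residual and the initial curvature scale by
$$R_k=\frac{\|A\theta_k-b\|}{\|A\theta_0-b\|},\qquad M_0=q\|A\theta_0-b\|^{q-2}A^\top A .$$
Then $M_0\preceq\nabla^2f(\theta_0)\preceq(q-1)M_0$.

**Assumption 2.** $M_0\preceq H_0^{-1}\preceq\kappa M_0$ for some $\kappa\ge2$.

Only the lower bound is a restriction. It holds whenever $0\prec H_0\preceq\nabla^2f(\theta_0)^{-1}$. In particular, $H_0=I/\|\nabla^2f(\theta_0)\|$ qualifies, with $\kappa$ equal to $q-1$ times the condition number of $A^\top A$.

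## 4 Convergence analysis in the low SNR regime: General initialization

Our first result covers every initial matrix allowed by Assumption 2. It is proved in Appendix A.1.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Then the residuals of (2) decrease monotonically, and*
$$R_k^{\,q-2}\le\kappa\,\beta_*^{\,k/(d+3)}\qquad\text{for all }k\ge0 .$$

Since $1/\log(1/\beta_*)\approx1.603$, we have $R_k\le\epsilon$ as soon as
$$k\ge1.61\,(d+3)\big(\log\kappa+(q-2)\log(1/\epsilon)\big).$$
The proof measures the gradient in a resolvent of the Hessian approximation, evaluated at a fixed fraction of the current curvature. The fraction $(1+\sqrt3)/4$ produces $\beta_*$. The next theorem, proved in Appendix A.2, shows that this constant cannot be improved.

**Theorem 2.** *Suppose Assumption 1 holds and $d\ge2$. There are a number $r=r(d,q)\in(0,1)$ and a matrix $H_0\preceq\nabla^2f(\theta_0)^{-1}$, satisfying Assumption 2 with $\kappa=\mathcal O(qd^2)$, such that $R_k=r^k$ for all $k$. Moreover,*
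$$\frac{3-\sqrt5}{2}<r^{(q-2)d}\le\beta_*^{\,d/(d+3)},\qquad \lim_{d\to\infty}r^{(q-2)d}=4-2\sqrt3,$$
*and the limit is uniform in $q\ge4$.*

Let $\rho(d,q)$ be the supremum of $\limsup_kR_k^{1/k}$ over all $H_0$ satisfying Assumption 2. Theorems 1 and 2 together give
$$\rho(d,q)=1-\frac{\log(1+\sqrt3/2)+o(1)}{(q-2)\,d}\qquad\text{as }d\to\infty .$$

**Remark 1.** BFGS is affine invariant, so a change of variables turns the matrix $H_0$ of Theorem 2 into a multiple of the identity. The lower bound therefore also applies to scalar initialization, on a problem where $A^\top A$ has condition number $\mathcal O(qd^2)$.

### 4.1 Comparison with Newton's method

Newton's method contracts the residual by $(q-2)/(q-1)$ per step (Jin et al., 2022). With general-purpose dense linear algebra, it costs $\mathcal O(qd^3)$ operations per digit of accuracy. Exactly initialized BFGS costs $\mathcal O(qd^2)$ per digit after one inversion. By Theorems 1 and 2, the worst-case asymptotic cost of BFGS under Assumption 2 is $\Theta(qd^3)$ per digit. Thus, in the worst case, the whole saving over Newton's method depends on the initialization.

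## 5 Convergence analysis in the low SNR regime: Sensitivity to the initial matrix

The matrix in Theorem 2 is not required to be close to the inverse Hessian. One might hope that a sufficiently accurate $H_0$ retains a dimension-free guarantee. The following theorem, proved in Appendix A.3, rules this out.

**Theorem 3.** *Suppose Assumption 1 holds and $d\ge4$. Let $\mathcal N$ be any neighborhood of $\nabla^2f(\theta_0)^{-1}$. Suppose $C<\infty$ and $\rho\in(0,1)$ are such that $R_k\le C\rho^k$ for all $k$ and all $H_0\in\mathcal N$ satisfying Assumption 2. Then*
$$\rho^{\,q-2}\ge(9q)^{-24/(d-3)} .$$

The constant $C$ may depend arbitrarily on $d$, $q$ and $\mathcal N$. The theorem concerns bounds that are uniform over $\mathcal N$, and makes no claim about the asymptotic rate of an individual run. For fixed $q$, Theorem 1 shows that its dependence on $d$ is optimal.

The mechanism is as follows. A slightly perturbed run follows the straight line for a long time, but misses the solution. By then the true curvature has dropped by a large factor $1/\varphi$, while the approximation is almost unchanged in $d-1$ directions. The run must then stall at least $d-2$ times, and each stall lasts at least of order $\log(1/\varphi)$ steps.

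Some restriction on $H_0$ is also needed for convergence. The next theorem is proved in Appendix A.4.

**Theorem 4.** *Suppose Assumption 1 holds and $d\ge2$. There are $H_0\succ0$ and $r>1$ such that $R_k=r^k$ for all $k$.*

**Example.** For $d=2$ and $q=4$, the construction behind Theorems 2 and 4 reduces to the equation
$$2\mu^3(1-\mu)^2=(\mu^2+\mu-1)^2,\qquad \mu=r^2 .$$
The root $\mu\approx0.721$ gives a convergent run with $r\approx0.849$, compared with $r_*\approx0.755$. The root $\mu\approx2.349$ gives a divergent run with $r\approx1.53$.

## 6 Conclusions

Unit-step BFGS converges linearly on the low SNR population loss from every initial matrix that does not underestimate the curvature. Its worst-case iteration count grows linearly with the dimension, with sharp constant $(q-2)/\log(1+\sqrt3/2)$. The dimension-free guarantee for the exact initialization does not survive arbitrarily small perturbations. We have not determined $\rho(d,q)$ exactly for fixed $d$, nor the asymptotic rate of a typical run.

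## References

- R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.* 26, 1989.
- Y. Chen. Arbitrarily slow linear convergence of nonsmooth BFGS despite identical local variational data. arXiv:2612.20730, 2026.
- Y.-H. Dai. A perfect example for the BFGS method. *Math. Program.* 138, 2013.
- D. W. Decker and C. T. Kelley. Broyden's method for a class of problems having singular Jacobian at the root. *SIAM J. Numer. Anal.* 22, 1985.
- P. Díez. A note on the convergence of the secant method for simple and multiple roots. *Appl. Math. Lett.* 16, 2003.
- L. Ding, Q. Jin, J. Yang and B. Zhou. On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009, 2026.
- G. J. O. Jameson. Counting zeros of generalised polynomials: Descartes' rule of signs and Laguerre's extensions. *Math. Gazette* 90, 2006.
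- Q. Jin, T. Ren, N. Ho and A. Mokhtari. Statistical and computational complexities of BFGS quasi-Newton method for generalized linear models. arXiv:2206.00207, 2022.
- A. S. Lewis and M. L. Overton. Nonsmooth optimization via quasi-Newton methods. *Math. Program.* 141, 2013.
- W. F. Mascarenhas. The divergence of the BFGS and Gauss Newton methods. *Math. Program.* 147, 2014.
- M. J. D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. *SIAM–AMS Proc.* 9, 1976.
- M. J. D. Powell. How bad are the BFGS and DFP methods when the objective function is quadratic? *Math. Program.* 34, 1986.
- A. Rodomanov and Yu. Nesterov. New results on superlinear convergence of classical quasi-Newton methods. *J. Optim. Theory Appl.* 188, 2021.
- C. N. Yang and C. P. Yang. Thermodynamics of a one-dimensional system of bosons with repulsive delta-function interaction. *J. Math. Phys.* 10, 1969.

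# Appendix

## A Proofs

Put $\nu=q-2\ge2$, and change variables to
$$x_k=(A^\top A)^{1/2}(\theta_k-\hat\theta),\qquad B_k=q^{-1}(A^\top A)^{-1/2}H_k^{-1}(A^\top A)^{-1/2}.$$
By affine invariance, $(x_k,B_k)$ is a BFGS run on $F(x)=\|x\|^q/q$, with Hessian approximations $B_k$. From now on, $s_k$ and $u_k$ refer to this run. Writing $\hat x=x/\|x\|$ and $\phi_k=\|x_k\|^\nu$, we have
$$g_k:=\nabla F(x_k)=\phi_kx_k,\qquad\nabla^2F(x_k)=\phi_k(I+\nu\hat x_k\hat x_k^\top).$$
The iteration commutes with $(x,B)\mapsto(tUx,\,t^\nu UBU^\top)$ for $t>0$ and orthogonal $U$. We may therefore take $\|x_0\|=1$. Then $R_k=\|x_k\|$, and Assumption 2 reads $I\preceq B_0\preceq\kappa I$.

By the same symmetry, any single step can be studied with $\|x\|=1$. For $B\succ0$ and a parameter $\mu>0$, define
$$s=-B^{-1}x,\quad x_+=x+s,\quad g_+=\mu x_+,\quad u=g_+-x,$$
$$\sigma=-x^\top s,\quad\omega=1-\|s\|^2/\sigma,\quad\delta=1-\mu,\quad\beta=1-\mu\omega .$$
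These definitions give
$$s^\top x_+=-\omega\sigma,\quad s^\top u=\beta\sigma,\quad\beta-\delta=\mu(1-\omega),\quad\|x_+\|^2=1-\sigma(1+\omega). \tag{3}$$
When $\beta>0$, let
$$\bar B=B-\frac{xx^\top}{\sigma},\qquad B_+=\bar B+\frac{uu^\top}{\beta\sigma}.$$
Then $\bar Bs=0$, $B_+s=u$, $B_+\succ0$ and $\det B_+=\beta\det B$. The pair $(x_+,B_+)$ is the BFGS successor of $(x,B)$ when $\mu=\|x_+\|^\nu$.

Let $G$ be the restriction of $\bar B$ to $s^\perp$, and let $w$ be the projection of $x/\sqrt\sigma$ onto $s^\perp$. Define the following rational functions of $z$:
$$T=\det(G-z),\qquad\pi=\frac1{1-\omega}-z\,w^\top(G-z)^{-1}w,$$
$$D=\mu(\beta+\delta)+\delta^2\pi-\beta z,\qquad N=1-(1-\omega)\pi+\beta z(\pi-1-\omega),$$
$$\tau=x^\top(B-z)^{-1}x,\qquad\tau_+=g_+^\top(B_+-z)^{-1}g_+ .$$

**Lemma 1.** *For every $\mu>0$ with $\beta>0$,*
$$\det(B-z)=(\pi-z)T,\qquad\beta\det(B_+-z)=DT, \tag{4}$$
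$$\tau=\frac{\sigma\pi}{\pi-z},\qquad\tau_+=\frac{\sigma\mu^2N}{zD}, \tag{5}$$
$$\delta^2N=(\beta z-1+\omega)D+\beta^2(1-z)^2. \tag{6}$$

*Proof.* With $\bar s=s/(1-\omega)$ and $\bar w=\sqrt\sigma\,w$, we have
$$x=-\bar s+\bar w,\qquad u=\beta\bar s-\delta\bar w,\qquad g_+=-\mu\omega\bar s+\mu\bar w. \tag{7}$$
Consider the bilinear form $\langle y,y'\rangle=-(z/\sigma)\,y^\top(\bar B-z)^{-1}y'$. The vectors $\bar s$ and $\bar w$ are orthogonal for this form, with squares $1/(1-\omega)$ and $\pi-1/(1-\omega)$. Hence
$$\langle x,x\rangle=\pi,\qquad\langle u,u\rangle=D+\beta z,\qquad\langle g_+,g_+\rangle=\mu^2(\pi-1-\omega),$$
$$\Gamma:=\langle u,u\rangle\langle g_+,g_+\rangle-\langle u,g_+\rangle^2=\mu^2\big((1-\omega)\pi-1\big).$$
Both $B$ and $B_+$ are rank-one perturbations of $\bar B$, and $\det(\bar B-z)=-zT$. The matrix determinant lemma gives (4). The Sherman–Morrison formula gives the expression for $\tau$, and also
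$$\tau_+=\frac\sigma z\cdot\frac{\beta z\langle g_+,g_+\rangle-\Gamma}{\langle u,u\rangle-\beta z}.$$
This proves (5). Identity (6) follows by expansion, using $\beta=1-\mu\omega$ and $\delta=1-\mu$. ∎

**Lemma 2.** *Let $I\preceq B\preceq\kappa I$ with $\kappa\ge2$. Suppose $r=\|x_+\|>0$ and $\mu=r^\nu$. Then $r,\omega,\beta\in(0,1)$ and $\beta\ge\max\{\delta,1-\omega\}$. Moreover,*
$$1\le\pi(z)\le\frac1{1-\omega}\ \ \text{for }0\le z<1,\qquad I\preceq B_+\preceq\kappa I,\qquad B_+\succeq\nabla^2F(x_+).$$

*Proof.* The scalar claims follow from (3), $x_+=(I-B^{-1})x$ and $\omega\sigma=x^\top B^{-1}(I-B^{-1})x$. By interlacing, the spectrum of $G$ lies in $[1,\kappa]$.

On $[0,1)$ the function $\pi$ is nonincreasing, and $\pi(z)>z$ by (4). This gives the bounds on $\pi$. It follows that $D\ge\beta(1-z)+\delta(1-\beta)>0$ on $[0,1)$. For $z>\kappa$, (4) gives $\pi<z$, so
$$D<\mu(\beta+\delta)-2(\beta-\delta^2)=-(1+\delta)(\beta-\delta)\le0 .$$
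By (4), the spectrum of $B_+$ lies in $[1,\kappa]$.

Next, $(B_+-I)s=-\delta x_+$. The Cauchy–Schwarz inequality for $B_+-I\succeq0$ gives
$$B_+-I\succeq\frac{\delta}{\omega\sigma}\,x_+x_+^\top .$$
By Bernoulli's inequality and (3), $\delta/\mu=r^{-\nu}-1\ge\frac\nu2(r^{-2}-1)\ge\nu\omega\sigma/r^2$. Hence $B_+\succeq I+\nu\mu\,\hat x_+\hat x_+^\top\succeq\nabla^2F(x_+)$. ∎

Rescaling and induction show that, under Assumption 2, $\|x_k\|$ decreases and
$$\phi_kI\preceq B_k\preceq\kappa I\quad(k\ge0),\qquad B_k\succeq\nabla^2F(x_k)\quad(k\ge1). \tag{8}$$

**Lemma 3.** *Let $c=(1+\sqrt3)/4$. For $0<\beta\le1$,*
$$\frac{1-2c\beta+c\beta^2}{c(1-c)\beta}\le\Big(1+(\beta_*/\beta)^{\sqrt3}\Big)^2 .$$

*Proof.* Let $\Delta(\beta)$ be the right side minus the left side. It is a linear combination of powers of $\beta$ with exponents $-2\sqrt3,-\sqrt3,-1,0,1$, and the coefficients have signs $+,+,-,+,-$. Descartes' rule holds for real exponents: the number of positive zeros, counted with multiplicity, is at most the number of sign changes (Jameson, 2006). So $\Delta$ has at most three positive zeros.

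We have $c(1-c)=\sqrt3/8$, $1/\beta_*=1+\sqrt3/2$ and $c\beta_*=(\sqrt3-1)/2$. These give $\Delta(\beta_*)=\Delta'(\beta_*)=0$. Also $\Delta(1)>(5/4)^2-1/c>0$, while $\Delta\to-\infty$ at infinity. The third zero therefore exceeds $1$, and $\Delta\ge0$ on $(0,1]$. ∎

### A.1 Proof of Theorem 1

Consider a step as in Lemma 2, and put $\Lambda=(\beta_*/\beta)^{2\sqrt3}$. We first show that
$$\tau_+(c)\le\mu^{-7}\Lambda\,\tau(c). \tag{9}$$
Evaluate all functions at $z=c$, and set
$$v=\pi-1\ge0,\quad K=1-\beta+\delta v,\quad D_0=\beta(1-c),\quad S=1-2c\beta+c\beta^2,\quad Y=\frac{c\Lambda\pi}{\pi-c}.$$
Direct substitution gives
$$D=D_0+\delta K,\qquad\mu N=(S-D_0\pi)+\delta(1-c\beta)v .$$

For the first term of $\mu N$, note that $S\ge1-c\ge cD_0$. The AM–GM inequality and Lemma 3 give
$$\Big(1-\frac c\pi\Big)(S-D_0\pi)\le\big(\sqrt S-\sqrt{cD_0}\big)^2\le c\Lambda D_0 .$$
Thus $S-D_0\pi\le YD$.

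For the second term, the bound $(1-\omega)\pi\le1$ is equivalent to $\beta v\le K$. Applying it twice,
$$\beta^2v\le\beta(1-\beta)+\delta K\le\max\Big\{1,\frac{1-\beta}{1-c}\Big\}D .$$
Since $c\beta_*^{2\sqrt3}=0.0786\ldots>1/13$, we have $Y\ge1/(13\beta^3)$. Since $c>2/3$, we have $\beta(1-\beta)(1-c\beta)\le\beta(1-5\beta/6)^2\le8/45$. Therefore
$$\frac{(1-c\beta)v}{YD}\le13\max\Big\{\frac1{4c},\frac8{45(1-c)}\Big\}<8 .$$
Altogether $\mu N\le(1+8\delta)YD\le\mu^{-8}YD$. By (5), this is (9).

Now assume $x_k\neq0$, since otherwise there is nothing to prove. Define the potential
$$\Psi_j=g_j^\top(B_j-c\phi_jI)^{-1}g_j .$$
Lowering the shift from $c\phi_j$ to $c\phi_{j+1}$ decreases the resolvent of $B_{j+1}$. So (9) implies
$$\Psi_{j+1}\le\Big(\frac{\phi_j}{\phi_{j+1}}\Big)^7\Big(\frac{\beta_*\det B_j}{\det B_{j+1}}\Big)^{2\sqrt3}\Psi_j .$$
By (8) and $\|x_k\|^2\ge\phi_k$,
$$\Psi_0\le\frac1{1-c}\le\kappa^2,\qquad\Psi_k\ge\frac{\phi_k^3}\kappa,\qquad\frac{\det B_k}{\det B_0}\ge y^d,\quad\text{where }y=\frac{\phi_k}\kappa\le1 .$$
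Multiplying over $j<k$ yields
$$y^{6\sqrt3}\le y^{10}\le\phi_k^{10}/\kappa^3\le\big(\beta_*^ky^{-d}\big)^{2\sqrt3}.$$
Hence $y^{d+3}\le\beta_*^k$, which is the claim. ∎

### A.2 Proof of Theorem 2

We look for a state that BFGS maps to a scaled orthogonal image of itself. For $r>0$ with $r\ne1$, set
$$\mu=r^\nu,\quad\delta=1-\mu,\quad\beta=\mu^d,\quad\alpha=\mu\beta-r^2\delta^2,\quad\zeta=\frac{\beta-\delta}\alpha,\quad X=\frac{\beta-1+r^2\delta}{\beta-\delta}.$$
Then $1/\zeta=1-\delta X$.

**Lemma 4.** *Assume $\beta>\delta$ and $\alpha>0$. Suppose that distinct positive numbers $\lambda_1,\dots,\lambda_{d-1}\notin\{\zeta,\mu\zeta\}$ satisfy, for every $i$,*
$$\frac\delta{\lambda_i-\mu\zeta}\prod_{j\ne i}\frac{\lambda_i-\mu\lambda_j}{\lambda_i-\lambda_j}>0, \tag{10}$$
$$\prod_{j\ne i}\frac{\lambda_i-\mu\lambda_j}{\mu\lambda_i-\lambda_j}=\frac{(1-1/\lambda_i)^2}{r^2\mu^{d-2}}\cdot\frac{\lambda_i-\mu\zeta}{\lambda_i-\zeta}, \tag{11}$$
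*and that*
$$r^2\prod_j\frac{\lambda_j-\zeta}{\lambda_j/\mu-\zeta}=\mu\beta X^2. \tag{12}$$
*Then there are a unit vector $x$, a matrix $B\succ0$ and an orthogonal matrix $U$ such that BFGS maps $(x,B)$ to $(rUx,\mu UBU^\top)$. If also $\mu<1$ and $\zeta<1<\min_i\lambda_i$, then $B\succ I$.*

*Proof.* Let $t_i=\lambda_i/\mu$, $T(z)=\prod_i(t_i-z)$ and $T_+(z)=\prod_i(\lambda_i-z)$. By (12), the right side of
$$\alpha(z-\zeta)P_+(z)=r^2\delta^2z^2T_+(z)-\mu\beta(1-z)^2T(z) \tag{13}$$
vanishes at $\zeta$. So (13) defines a polynomial $P_+$. Put $P(z)=P_+(\mu z)/\beta$. Both $P$ and $P_+$ have leading term $(-z)^d$. We claim that
$$\beta P_+-\delta^2P=\big[\mu(\beta+\delta)-(\beta-\delta^2)z\big]T. \tag{14}$$

The two sides have the same coefficient of $z^d$. They agree at $0$, because $P_+(0)=\mu\beta T(0)/(\beta-\delta)$. They agree at $t_i$ exactly when $\beta^2P_+(t_i)=\delta^2P_+(\lambda_i)$. By (13), this means
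$$\frac{\beta r^2t_i^2\,T_+(t_i)}{t_i-\zeta}=-\frac{\mu(1-\lambda_i)^2\,T(\lambda_i)}{\lambda_i-\zeta},$$
which is (11). This proves (14).

The function $z+P/T$ is bounded at infinity. Its partial fraction expansion is therefore
$$z+\frac PT=\frac\mu{\beta-\delta}-z\sum_i\frac{\gamma_i}{t_i-z},\qquad\gamma_i=\frac{P(t_i)}{t_iT'(t_i)} .$$
By (13), (14) and (10),
$$\gamma_i=\frac{\beta r^2t_i^2}\alpha\cdot\frac\delta{t_i-\zeta}\prod_{j\ne i}\frac{\lambda_i-\mu\lambda_j}{\lambda_i-\lambda_j}>0 .$$
Define
$$\xi=\Big(\sqrt{\tfrac\mu{\beta-\delta}},\sqrt{\gamma_1},\dots,\sqrt{\gamma_{d-1}}\Big)^{\!\top},\qquad B=\operatorname{diag}(0,t_1,\dots,t_{d-1})+\xi\xi^\top,\qquad x=\frac\xi{\|\xi\|}.$$
Then $B\succ0$, $s=-e_1/(\xi_1\|\xi\|)$, $\sigma=\|\xi\|^{-2}$ and $1-\omega=(\beta-\delta)/\mu$.

Apply Lemma 1 to this pair with parameter $\mu$. Its $\beta$ and $T$ coincide with ours, and $\pi=z+P/T$. By (4) and (14), $\det(B-z)=P$ and $\det(B_+-z)=P_+$. Hence $B_+$ and $\mu B$ have the same characteristic polynomial. By (5), (6) and (13),
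$$\tau_+(z)=\frac{\sigma\mu^2}{z\delta^2}\Big[\beta z-1+\omega+\beta(1-z)^2\frac T{P_+}\Big]=\sigma\mu r^2\Big(1+\frac{zT_+}{P_+}\Big)=\mu r^2\,\tau(z/\mu). \tag{15}$$
Equivalently, $x_+^\top(B_+-z)^{-1}x_+=r^2x^\top(\mu B-z)^{-1}x$. So $x_+$ and $rx$ have projections of equal length onto corresponding eigenspaces of $B_+$ and $\mu B$, and this gives $U$. In particular $\|x_+\|^\nu=\mu$, so the step is a true BFGS step.

For the last claim, (13) gives $P_+(1)>0$, and hence $P(1/\mu)>0$. On $[0,1/\mu]$ we have $T>0$, and $P/T=\pi-z$ is decreasing. Thus $P$ has no zero in this interval, and $B\succ I$. ∎

**Solving (10) and (11).** The system (11) has the form of Bethe equations. We solve it by minimizing a convex function, a device used by Yang and Yang (1969) and related to Stieltjes' electrostatic description of polynomial zeros.

Let $\mu_0\in(0,1)$ solve $\mu_0^d=1-\mu_0$. Fix $\mu\in(\mu_0,1)$ and put $\eta=-\log\mu$. Then $\beta>\delta$, and
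$$\alpha-(\beta-\delta)=\delta(1-\beta-r^2\delta)\ge\delta^2(1-r^2)>0 .$$
Hence $\alpha>0$ and $0<\zeta<1$. Define $V$ on $[0,\infty)$ and $W$ on $[\eta,\infty)$, up to additive constants, by
$$e^{V'(y)}=\frac1{r^2\mu^{d-2}}\Big(1-\frac1\lambda\Big)\Big(1-\frac{\mu\zeta}\lambda\Big)\frac{\lambda-1}{\lambda-\zeta},\qquad e^{W'(y)}=\frac{\mu\lambda-1}{\lambda-\mu},\qquad\lambda=e^y. \tag{16}$$
The first expression is the right side of (11). Its three $\lambda$-dependent factors are increasing and lie in $(0,1)$. Both $V''$ and $W''$ are positive. Both $V'$ and $W'$ tend to $-\infty$ logarithmically at the left endpoint, so $V$ and $W$ are continuous there.

On the set $\Omega=\{y\in\mathbb R^{d-1}:y_1\ge0,\ y_{i+1}-y_i\ge\eta\}$, consider the strictly convex function
$$\Phi(y)=\sum_iV(y_i)+\sum_{i<j}W(y_j-y_i).$$
We have $V(y)=(d-2+2/\nu)\eta y+\mathcal O(1)$ and $W(y)=-\eta y+\mathcal O(1)$. Also $\sum_{i<j}(y_j-y_i)\le(d-2)\sum_iy_i$ on $\Omega$. Hence $\Phi\ge(2\eta/\nu)\sum_iy_i-\mathcal O(1)$, and $\Phi$ has a unique minimizer.

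The minimizer is interior, because at a boundary point the derivative toward any interior point is $-\infty$. With $\lambda_i=e^{y_i}$, the equations $\nabla\Phi=0$ are exactly (11). Interiority means $\lambda_1>1$ and $\mu\lambda_{i+1}>\lambda_i$, which gives (10). Since $\nabla^2\Phi\succ0$, the implicit function theorem shows that the $\lambda_i$ depend continuously on $\mu$.

**Solving (12).** The left side of (12) lies in $(0,1)$. The right side tends to $\infty$ as $\mu\downarrow\mu_0$, and to $0$ as $\mu\uparrow1$. The left sides of (11) multiply to $1$, so (16) gives
$$1-1/\lambda_1\ge(r^2\mu^{d-2})^{d-1}.$$
Thus $\lambda_1\to\infty$ as $\mu\uparrow1$, and the left side of (12) tends to $1$. By the intermediate value theorem, (12) holds for some $\mu\in(\mu_0,1)$.

Lemma 4 now gives a run with $x_k=r^kU^kx$ and $B_k=\mu^kU^kBU^{-k}$, where $B\succ I$. An orthogonal change of variables moves $x$ to the prescribed initial point. Lemma 2 gives $B_1\succeq\nabla^2F(x_1)$, and self-similarity then gives $B\succeq\nabla^2F(x)$.

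**Bounds for fixed $d$.** Theorem 1 gives $\mu\le\beta_*^{1/(d+3)}$, which is the stated upper bound on $\beta=r^{(q-2)d}$. By (15) at $z=0$ and the Cauchy–Schwarz inequality,
$$\sigma>\mu r^2\sigma=g_+^\top B_+^{-1}g_+\ge\frac{(s^\top g_+)^2}{s^\top B_+s}=\frac{(1-\beta)^2}\beta\,\sigma .$$
Hence $\beta>(3-\sqrt5)/2$. Finally,
$$\delta\operatorname{tr}B=\operatorname{tr}B-\operatorname{tr}B_+\le\frac1\sigma\le\frac2{1-r^2}.$$
Together with the upper bound on $\mu$, this gives $\operatorname{tr}B=\mathcal O(qd^2)$.

**The limit.** Take any sequence of these runs with $d\to\infty$, allowing $q\ge4$ to vary. The lower bound on $\beta=\mu^d$ gives $\mu\to1$, and then $r\to1$. Write
$$\chi(z)=\frac{\tau(z)}\sigma=\int_0^1\frac{dm(h)}{1-zh},$$
where the probability measure $m$ is the spectral measure of $B^{-1}$ at the unit vector $B^{-1/2}x/\sqrt\sigma$. Pass to a subsequence along which $\beta$ converges and $m$ converges weakly. Then $\chi$ converges locally uniformly on the upper half-plane. The limit of $\beta$ lies in $(0,\beta_*]$.

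By (5) and (15), $\pi=z\chi/(\chi-1)$ and $r^2z\,\chi(z/\mu)D=\mu N$. Multiply the second identity by $\chi(z)-1$ and pass to the limit, in which $\delta\to0$ and $\omega\to1-\beta$. Keeping the same letters for the limits, we obtain
$$\beta z(1-z)\chi^2=J(\chi-1),\qquad J(z)=1-\beta(2-\beta)z .$$
Completing the square gives
$$\big(2\beta z(1-z)\chi-J\big)^2=J\cdot\big(4\beta z^2-\beta(6-\beta)z+1\big).$$
The quadratic factor has discriminant $\beta(\beta-4)(\beta^2-8\beta+4)$, which is negative for $0<\beta<\beta_*$. In that case the right side would have a simple zero in the upper half-plane. This is impossible for the square of an analytic function. Hence every subsequential limit of $\beta$ equals $\beta_*$. ∎

### A.3 Proof of Theorem 3

For a run satisfying Assumption 2, define the relative progress and the squared cosine of a step by
$$a_k=-\frac{x_k^\top s_k}{\|x_k\|^2},\qquad\psi_k=(\hat x_k^\top\hat s_k)^2 .$$
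In normalized variables, $a=\sigma$ and $\psi=\sigma/(1-\omega)\ge a$. Every step satisfies
$$\|s_k\|^2\le a_k\|x_k\|^2,\quad\|x_{k+1}\|^2\le(1-a_k)\|x_k\|^2,\quad\frac{s_k^\top u_k}{\|s_k\|^2}\le\frac{\|u_k\|^2}{s_k^\top u_k}\le q\phi_k,\quad\frac{\|u_k\|}{s_k^\top u_k}\le\frac1{a_k\|x_k\|}. \tag{17}$$
The first two bounds follow from (3) and $\omega\ge0$. The third holds because $0\preceq\nabla^2F\preceq q\phi_kI$ on the segment $[x_k,x_{k+1}]$. The fourth is the normalized bound $\|u\|\le\beta$, which follows from (7) and $\delta\le\beta$. In particular,
$$B_{k+1}=B_k-\frac{\phi_k}{a_k}\hat x_k\hat x_k^\top+\mathcal O(\phi_k). \tag{18}$$

The next lemma shows that a stall cannot end quickly.

**Lemma 5.** *If $B_k\succeq\nabla^2F(x_k)$, then*
$$a_{k+1}\ge\frac{(\hat x_{k+1}^\top\hat s_k)^2}{3q}\ge\frac{\psi_k^3}{9q},\qquad\psi_{k+1}\le9q\,\psi_k .$$
*Consequently, $a_{k+j}\le(9q)^{j+2}a_k^{1/3}$ for all $k\ge2$ and $j\ge0$.*

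*Proof.* Normalize the step, and put $r=\|x_+\|$. The hypothesis gives $\sigma=s^\top Bs\ge\|s\|^2+\nu\sigma^2$, that is, $\omega\ge\nu\sigma=\nu(1-\omega)\psi$. Since $\psi\le1$, it follows that $\omega\ge2\psi/3$ and $\sigma\le1/(1+\nu)$. Hence $r\ge x^\top x_+\ge\nu/(1+\nu)\ge2/3$ and $\mu>1/3$.

Let $\sigma_+=g_+^\top B_+^{-1}g_+=\mu r^2a_+$. By Cauchy–Schwarz and (17),
$$\sigma_+\ge\frac{(s^\top g_+)^2}{s^\top u}\ge\frac{\mu^2r^2(\hat x_+^\top\hat s)^2}q .$$
Also $(\hat x_+^\top\hat s)^2=\omega^2\psi/r^2\ge\psi^3/3$. This proves the bounds on $a_{k+1}$.

With $H=B^{-1}$, the update (2) gives
$$\sigma_+=\frac{\mu^2\omega^2\sigma}\beta+\frac{\mu^2}{\beta^2}(x_+-\omega x)^\top H(x_+-\omega x).$$
Since $x_+=(I-H)x$ and $0\prec H\preceq I$, we have $x_+^\top Hx_+\le x^\top Hx_+=\omega\sigma$. The last quadratic form is therefore at most $\omega(1-\omega)\sigma\le\omega\beta\sigma$, and so $\sigma_+\le2\mu^2\omega\sigma/\beta$. The next step $s_+=-B_+^{-1}g_+$ satisfies $u^\top s_+=-s^\top g_+=\mu\omega\sigma$. Thus
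$$\psi_+=\frac{\sigma_+^2}{\|s_+\|^2\mu^2r^2}\le\frac{4\|u\|^2}{\beta^2r^2}\le\frac{9q\sigma}\beta\le9q\psi .$$

The final claim follows from (8) and $a_{k+j}\le\psi_{k+j}\le(9q)^{j+1}\psi_{k-1}$. ∎

**The perturbed runs.** Take
$$B_0=\operatorname{diag}(q-1,\,1/h_2,\dots,1/h_d),\qquad x_0=\big(\sqrt{1-(d-1)\varepsilon^2},\,\varepsilon,\dots,\varepsilon\big)^\top .$$
The numbers $h_i<1$ are distinct and close to $1$, and will be fixed below. For small $\varepsilon$, a rotation close to the identity takes $x_0$ to $e_1$. It takes $B_0$ to a matrix that satisfies Assumption 2 and lies in the prescribed neighborhood of $\nabla^2F(e_1)$. Hence $\|x_k\|\le C\rho^k$ for these runs. All limits below are taken as $\varepsilon\downarrow0$.

**Reaching the first slow step.** For $\varepsilon=0$ the run stays on the first axis. It has $a_0=1/(q-1)$, and $a_k\ge1/(3q)$ for all $k$ by Lemma 5. For $\varepsilon>0$, let $k_0\le\infty$ be the first index with $a_{k_0}<1/(6q)$. By continuity, $k_0\to\infty$. By (17), $\|x_k\|^2\le(1-1/(6q))^k$ for $k\le k_0$.

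Fix $i\ge2$, and put $h=h_i$, $\xi_k=e_i^\top x_k$ and $v_k=B_ke_i-e_i/h$. The equation $B_ks_k=-g_k$ and the update of $B_k$ give
$$\xi_{k+1}=\xi_k-h(\phi_k\xi_k+s_k^\top v_k),\qquad v_{k+1}=v_k-\frac{\phi_k\xi_k}{a_k\|x_k\|}\hat x_k+\frac{\phi_{k+1}\xi_{k+1}-\phi_k\xi_k}{s_k^\top u_k}u_k .$$
Regard this as a linear recursion for $(\xi_k,v_k)$, started at $(\varepsilon,0)$, with matrices $I+E_k^\varepsilon(h)$. Each $E_k^\varepsilon$ is affine in $h$ and tends to $E_k^0$. By (17) and $\phi_k\le\|x_k\|^2$,
$$\|E_k^\varepsilon(h)\|=\mathcal O\big((1+|h|)\|x_k\|\big)\qquad\text{for }k<k_0 .$$
This bound is summable, uniformly in $\varepsilon$.

Let $\Xi(h)$ be the top left entry of the infinite product $\cdots(I+E_1^0(h))(I+E_0^0(h))$. It is an entire function with $\Xi(0)=1$, and it does not depend on $h_2,\dots,h_d$. We choose the $h_i$ outside its zero set. Dominated convergence gives
$$e_i^\top x_{k_0}/\varepsilon\to\Xi(h_i)\ne0\qquad(i\ge2), \tag{19}$$
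where $x_{k_0}$ means $\lim_kx_k=0$ if $k_0=\infty$. In particular, $k_0$ is finite for small $\varepsilon$.

Likewise, (18) and dominated convergence show that $B_{k_0}$ tends to the limit matrix of the unperturbed run. By (17), this matrix is $\operatorname{diag}(0,1/h_2,\dots,1/h_d)$. Since $\hat s_{k_0-1}^\top B_{k_0}\hat s_{k_0-1}\le q\phi_{k_0-1}\to0$, the direction $\hat s_{k_0-1}$ approaches $\pm e_1$. On the other hand, Lemma 5 gives $(\hat x_{k_0}^\top\hat s_{k_0-1})^2<1/2$. So no limit point of $\hat x_{k_0}$ lies on the first axis. By (19), every limit point has nonzero coordinates $2,\dots,d$.

**Counting stalls.** Put $\varphi=\phi_{k_0}\to0$, $L=\log(1/\varphi)$ and $y_k=x_k/\|x_{k_0}\|$. Set
$$n=\Big\lceil\frac{2L}{\nu\log(1/\rho)}\Big\rceil,\qquad\ell=\Big\lfloor\frac L{12\log(9q)}\Big\rfloor .$$
The assumed bound gives $\|x_{k_0+n}\|\le C\|x_{k_0}\|^2$, so $y_{k_0+n}\to0$.

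Call a step $k\in[k_0,k_0+n)$ a *stall* if $a_k\le\varphi^{1/2}$. Cover the stalls greedily by disjoint *windows* of $\ell$ consecutive steps, each beginning at a stall. The last window is truncated at $k_0+n$. There are at most $n/\ell+1$ windows, so the remaining steps form at most $n/\ell+2$ *gaps*. Pass to a subsequence on which the pattern of windows and gaps is fixed, and on which $(B_k,y_k)$ converges at all their endpoints.

For a limit pair $(B,y)$, let $\mathcal K(B,y)=\dim\operatorname{span}\{y,By,B^2y,\dots\}$. This is the number of eigenspaces of $B$ onto which $y$ has a nonzero projection. We have shown that $\mathcal K\ge d-1$ at time $k_0$ and $\mathcal K=0$ at time $k_0+n$.

*A window does not change $\mathcal K$.* By Lemma 5, $a_k\le(9q)^2\varphi^{1/12}$ throughout the window. By (17), $y_k$ moves by $\mathcal O(L\varphi^{1/24})$ in total, so the limit $y$ is the same at both ends. If $y=0$, there is nothing to prove. Otherwise $\hat x_k\to\hat y$ uniformly on the window. Taking traces in (18) and using (8) shows that $\sum_k\phi_k/a_k$ is bounded. Hence the limit matrix changes by a multiple of $yy^\top$, which preserves $\operatorname{span}\{y,By,\dots\}$.

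*A gap changes $\mathcal K$ by at most one.* On a gap $[k',k'')$, (18) gives $\|B_k-B_{k'}\|=\mathcal O(L\varphi^{1/2})$. So the limit $B$ is the same at both ends. Since $B_k(y_{k+1}-y_k)=-\phi_ky_k$,
$$B_{k'}(y_{k''}-y_{k'})=\sum_{k=k'}^{k''-1}\big[(B_{k'}-B_k)(y_{k+1}-y_k)-\phi_ky_k\big]=\mathcal O(L^2\varphi^{1/2}).$$
Thus the limit vector changes only in its component in $\ker B$.

It follows that there are at least $d-1$ gaps. Therefore
$$d-3\le\lim\frac n\ell=\frac{24\log(9q)}{\nu\log(1/\rho)},$$
which is the stated bound. ∎

### A.4 Proof of Theorem 4

It suffices to treat $d=2$, since a planar run embeds in $\mathbb R^d$ with a block-diagonal initial matrix. We apply Lemma 4 with $\mu\in(1,3]$. Here $\delta<0$ and $1<r^2\le\mu$. Hence $\beta>\delta$, $\alpha=\mu^3-r^2\delta^2>0$, and
$$X=\frac{(\mu-1)(1+\mu-r^2)}{\mu^2+\mu-1}>0 .$$

Define $\lambda_1$ by $1/\lambda_1=1+\mu X$. Since $1/\zeta=1+(\mu-1)X$, we have $0<\lambda_1<\zeta<\mu\zeta$, so (10) holds. With this choice, (11) and (12) both reduce to
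$$r^2=\mu^2X\big(\mu-1+(\mu^2-\mu+1)X\big). \tag{20}$$
As $\mu\downarrow1$, the left side of (20) tends to $1$ and the right side tends to $0$. At $\mu=3$ we have $X\ge2/11$, so the right side exceeds $5$, while the left side is at most $3$. Hence (20) has a root $\mu\in(1,3)$. Lemma 4 then gives a run with $\|x_k\|=r^k$, where $r=\mu^{1/\nu}>1$. ∎
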